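# Integrating Deep Networks with Pseudorandom Gaussians

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean output of a neural network on Gaussian input is easy to estimate by sampling. Such means arise as population losses, as moments of generative models, and in robustness certificates. This paper asks whether they can be computed deterministically for worst-case weights. We first show that for ReLU, or any activation with a kink, the task is as hard as derandomizing $\mathsf{TC}^0$, even at constant depth and with spectral norms at most one. We next give conditions under which a smooth network cannot tell a Gaussian from a short sum of moment-matching vectors. For tanh, softplus, GELU and similar activations, this yields one explicit rule with $\exp(O(D\Lambda^2\log^3(nD\Lambda/\varepsilon)))$ points that integrates to error $\varepsilon$ every network of width $n$, depth $D$ and spectral-norm products at most $\Lambda$. To our knowledge, it is the first deterministic quasi-polynomial algorithm for such networks at polylogarithmic depth.

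## 1 Introduction

Suppose that we are given the weights of a neural network $f:\mathbb R^n\to\mathbb R$ and asked for $\mathbb E f(g)$, where $g$ is a standard Gaussian vector. If the activation is 1-Lipschitz and the spectral norms of the layers multiply to $\Lambda$, an average over $O(\Lambda^2/\varepsilon^2)$ random inputs is probably within $\varepsilon$ of the answer. The obvious deterministic substitute is a product grid, whose size is exponential in $n$.

We study whether the randomness is needed, for two reasons. First, Gaussian means underlie the robustness certificates of randomized smoothing (Cohen et al., 2019; Salman et al., 2019), and a sampled certificate can be wrong. Second, the task is a basic case of estimating the average behavior of a computation without running it on random inputs (Christiano et al., 2022).

One route is a *pseudorandom generator*: an explicit list of points $x_1,\dots,x_N$ for which
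$$
\sup_{f\in\mathcal F}\Big|\frac1N\sum_{k=1}^N f(x_k)-\mathbb E f(g)\Big|
$$
is small over a class $\mathcal F$. We also call such a list a *rule*. Its *seed length* is $\log_2N$.

Earlier methods either give up worst-case guarantees or restrict the network. Moment propagation (Frey and Hinton, 1999; Hernández-Lobato and Adams, 2015) treats hidden units as Gaussian, and cumulant propagation has been analyzed for wide networks with random weights (Wu et al., 2026). Dimension-free quasi-Monte Carlo bounds require the input weights to decay across coordinates (Longo et al., 2021). Among generators, that of Gopalan et al. (2010) for functions of halfspaces has a seed at least linear in the number of halfspaces. That of Hatami et al. (2021) handles constant-depth threshold circuits with slightly more than $n$ wires, using a seed of length $n^{1-\delta}$. For threshold functions of Gaussian polynomials, Kane (2011) introduced the generator that we use, and Kelley and Meka (2022) bounded its seed by a polynomial in the degree and $1/\varepsilon$, times $\log n$.

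None of these results reaches deep networks with arbitrary weights. One can replace each activation by a polynomial, but degrees multiply across layers, and the degree passes $n$ at logarithmic depth. We know of no earlier deterministic algorithm that is subexponential in the width at that depth, even when every layer has spectral norm one.

This article shows that the answer depends on the activation. First, if the activation has a kink, a subexponential algorithm would prove new circuit lower bounds. Second, if its derivative is bounded and analytic in a strip, there is an explicit generator whose seed is linear in the depth and polylogarithmic in the width and in $1/\varepsilon$. For residual networks with bounded total residual weight, the depth also enters polylogarithmically. Third, for ordinary multilayer networks, a subpolynomial dependence on depth would again prove new circuit lower bounds.

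Section 2 defines the networks and the generator. Section 3.1 gives the negative result and then a general moment-matching theorem, and Section 3.2 derives explicit rules from it. Section 4 contains examples and the barrier for very deep networks. Section 5 lists what remains open. The appendices contain the remaining proofs.

### Notation and definitions

Throughout, $g$ is standard Gaussian in $\mathbb R^n$ and $\Phi$ is the standard normal distribution function. We write $\|\cdot\|_{\rm op}$ for the spectral norm, $u\odot v$ for the entrywise product, $t_+=\max(t,0)$, and $[Y]_p=(\mathbb E|Y|^p)^{1/p}$. The Jacobian of a map $F$ is $\nabla F$. A random vector $W\in\mathbb R^n$ is a *$k$-design* if $\mathbb EP(W)=\mathbb EP(g)$ for every polynomial $P$ of degree at most $k$. In sums over $j_1,\dots,j_r$, all indices are positive integers.

## 2 Networks and pseudorandom Gaussians

We normalize the activation $\sigma$ to be 1-Lipschitz. Any other Lipschitz constant can be moved into the next weight matrix.

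**Definition 1 (Multilayer networks).** For $\Lambda\ge1$, the class $\mathcal N_\sigma(n,D,\Lambda)$ consists of the functions $f(x)=z_D\in\mathbb R$ on $\mathbb R^n$ given by
$$
z_1=A_1x+b_1,\qquad z_{l+1}=A_{l+1}\sigma(z_l)+b_{l+1},
$$
where each layer has at most $n$ units and $\prod_{k\le l}\|A_k\|_{\rm op}\le\Lambda$ for all $l\le D$. The biases are unrestricted.

Our analysis allows arbitrary skip connections, so we also use a more general form.

**Definition 2 (Feedforward networks).** A feedforward network with $m$ units is a map $x\mapsto z(x)\in\mathbb R^m$ defined by
$$
z=b+Bx+M\sigma(z),\tag{1}
$$
where $M$ is strictly lower triangular and $\sigma(z)=(\sigma_i(z_i))_{i\le m}$. Any unit may serve as the output.

Following Kane (2011), we replace the Gaussian input by a sum of designs.

**Definition 3 (Pseudorandom Gaussian).** A $(J,L)$-pseudorandom Gaussian is a vector $X=L^{-1/2}(W_1+\dots+W_L)$, where the $W_l$ are independent $2J$-designs.

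A vector of $2J$-wise independent standard Gaussians is a $2J$-design. After rounding, it takes only $O(J\log(n/\varepsilon))$ random bits to sample to accuracy $\varepsilon$. Our aim is therefore to keep both $J$ and $L$ small.

## 3 Deterministic integration of deep networks

### Overview of the results

Section 3.1 shows that norm bounds alone do not make the problem easy (Proposition 3.1). It then shows that, under smoothness and stability, logarithmic values of $J$ and $L$ suffice (Theorem 3.1). Section 3.2 turns this into a finite rule (Theorem 3.2). Corollary 3.1 is the ready-to-use statement for multilayer networks.

### 3.1 Moment matching and the mean of a stable network

We say that $\sigma$ has a *kink* if
$$
\sigma(t_0+t)=P(t)+c\,t_+^k+O(|t|^{k+1})\qquad(t\to0)
$$
for some integer $k\ge1$, rationals $t_0$ and $c\neq0$, and rational polynomial $P$ of degree at most $k$. ReLU and hard tanh have kinks with $k=1$. ELU and softsign have kinks with $k=2$.

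Let $\mathrm{Accept}_\Delta$ be the problem of estimating, within $1/5$, the probability that a given depth-$\Delta$ threshold circuit with weights in $\{-1,0,1\}$ accepts a uniform input. Deterministic algorithms running in time $\exp(\mathrm{size}^{o(1)})$ for every $\Delta$ would imply $\mathsf{NEXP}\not\subseteq\mathsf{TC}^0$ (Williams, 2013; Santhanam and Williams, 2013).

**Proposition 3.1 (Kinks make integration hard).** *Let $\sigma$ have a kink, and fix $\Delta$. Then $\mathrm{Accept}_\Delta$ reduces in deterministic polynomial time to estimating $\mathbb Ef(g)$ within $1/10$ for $f\in\mathcal N_\sigma(n,\Delta+2,1)$.*

The proof is in Appendix A. A kink stays nonlinear at arbitrarily small scales, so a network can run a threshold circuit on very weak signals. Our first assumption excludes this behavior.

**Assumption 1 (Smoothness).** Each $\sigma_i$ is smooth, with $\sup_t|\sigma_i^{(r)}(t)|\le r!$ for all $r\ge1$.

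For $y\in\mathbb R^m$, define
$$
c_r(y)=\big(\sigma_i^{(r)}(y_i)/r!\big)_{i\le m},\qquad G_y=\big(I-M\operatorname{diag}c_1(y)\big)^{-1}.
$$
The inverse exists because $M$ is strictly lower triangular. The matrix $G_y$ propagates perturbations through the network linearized at $y$.

**Assumption 2 (Stability).** There are $\Lambda,\Gamma\ge1$ and a norm $\|\cdot\|_*$ on $\mathbb R^m$ satisfying
$$
\|u\|_\infty\le\|u\|_*\le\|u\|_1,\qquad\|u\odot v\|_*\le\|u\|_\infty\|v\|_*,
$$
such that, for all $y,u\in\mathbb R^m$ and $w\in\mathbb R^n$,
$$
\|G_yBw\|_*\le\Lambda\|w\|_2,\qquad\|G_yMu\|_*\le\Gamma^2\|u\|_*,\qquad\|G_yM(c_2(y)\odot u)\|_*\le\Gamma\|u\|_*.
$$

A network satisfying both assumptions is called *$(\Lambda,\Gamma)$-stable*. Since $\|c_r(y)\|_\infty\le1$, such a network satisfies
$$
\|G_yM(c_r(y)\odot u)\|_*\le\Gamma^{r-1}\|u\|_*\qquad(r\ge2).\tag{2}
$$

We will approximate $w\mapsto z(x+\lambda w)$ by a polynomial of degree $J$, for fixed $x$ and small $\lambda$. The Taylor polynomial at $w=0$ does not work, because small biases in many units can add up to a large shift in a later unit (Section 4.1). We instead expand around a different center and subtract the mean at every order.

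Given $y\in\mathbb R^m$, abbreviate $c_r=c_r(y)$. Define polynomial maps of $w$ by $\zeta_1=\lambda G_yBw$ and, for $2\le j\le J$,
$$
q_j=\sum_{r=2}^j c_r\odot\sum_{j_1+\dots+j_r=j}\zeta_{j_1}\odot\dots\odot\zeta_{j_r},\qquad
\zeta_j=G_yM\big(q_j-\mathbb Eq_j(g)\big).\tag{3}
$$
Each $\zeta_j$ has degree at most $j$ and Gaussian mean zero. Put $\zeta=\sum_{j\le J}\zeta_j$, and define the *residual*
$$
\rho=\sigma(y+\zeta)-\sigma(y)-c_1\odot\zeta-\sum_{j=2}^Jq_j.\tag{4}
$$

The next three lemmas concern a $(\Lambda,\Gamma)$-stable network and are proved in Appendix B.

**Lemma 3.1 (The residual controls the error).** *For every $x$, $\lambda$ and $J$, there is a center $y$ such that, for all $w\in\mathbb R^n$,*
$$
\|z(x+\lambda w)-y-\zeta(w)\|_\infty\le\Gamma^2\|\rho(w)\|_1.
$$

**Lemma 3.2 (Growth domination).** *For every $y$, $w$ and $i$,*
$$
|\rho_i(w)|\le4^{J+1}\sum_{j=1}^J|\zeta_{j,i}(w)|^{(J+1)/j}.
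$$

Both bounds hold at every point. This is essential, since a design may be supported on a set of Gaussian measure zero. Only the last lemma concerns the Gaussian measure.

**Lemma 3.3 (Geometric decay of the expansion).** *If $2^J\ge m$ and $0<\lambda\le1/(384\Lambda\Gamma\sqrt J)$, then for every $y$ and $j\le J$,*
$$
\big[\|\zeta_j(g)\|_\infty\big]_{2J/j}\le8^{-j}.
$$

**Theorem 3.1 (Pseudorandom Gaussians fool stable networks).** *Let $z$ be a $(\Lambda,\Gamma)$-stable network with $m$ units. Let $X$ be a $(J,L)$-pseudorandom Gaussian with $J\ge1$, $2^J\ge m$ and $L\ge384^2\Lambda^2\Gamma^2J$. Then*
$$
\|\mathbb Ez(X)-\mathbb Ez(g)\|_\infty\le LmJ\Gamma^2\,2^{-J}.
$$

*Proof.* Set $\lambda=L^{-1/2}$, fix $x$, and take $y$ from Lemma 3.1. Let $W$ be any $2J$-design, and put $e_j=2\lfloor J/j\rfloor$. The number $j\lfloor J/j\rfloor$ is at least $j$ and at least $J-j+1$, so $J+1\le je_j\le2J$. Thus $|\zeta_{j,i}|^{e_j}$ is a polynomial of degree at most $2J$. Jensen's inequality and Lemma 3.3 give
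$$
\mathbb E|\zeta_{j,i}(W)|^{(J+1)/j}\le[\zeta_{j,i}(W)]_{e_j}^{(J+1)/j}=[\zeta_{j,i}(g)]_{e_j}^{(J+1)/j}\le8^{-(J+1)}.
$$
By Lemma 3.2, $\mathbb E|\rho_i(W)|\le J2^{-J-1}$. Since $\mathbb E\zeta(W)=0$, Lemma 3.1 yields
$$
\|\mathbb Ez(x+\lambda W)-y\|_\infty\le mJ\Gamma^22^{-J-1}.
$$
The center $y$ does not depend on $W$, and $g$ is itself a design. Hence, for every $x$,
$$
\|\mathbb Ez(x+\lambda W)-\mathbb Ez(x+\lambda g)\|_\infty\le mJ\Gamma^22^{-J}.\tag{5}
$$
Now replace $W_1,\dots,W_L$ by independent Gaussians one at a time. At each step, condition on the other summands and apply (5). The final sum is standard Gaussian. ∎

Several ingredients have precedents. Replacing one block at a time is the strategy of Kane (2011) and Kelley and Meka (2022). Bounding an error by a test function of known mean is the sandwiching method of Bazzi (2009), and Kanagawa et al. (2022) use domination by growing test functions to control tails. The centering in (3) is a finite form of renormalization. Linares et al. (2024) likewise bound centered expansions recursively through their derivatives in the noise, in the setting of stochastic PDEs. Our contribution is a pointwise error certificate for a whole network whose degree does not multiply across layers.

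### 3.2 Size of an explicit integration rule

Rounding the designs gives a finite rule. Appendix C contains the construction and the other proofs for this subsection.

**Theorem 3.2 (Explicit rule for stable networks).** *Given $n,m,\Lambda,\Gamma$ and $\varepsilon\in(0,1/2)$, one can list points $x_1,\dots,x_N\in\mathbb R^n$ in deterministic time $\mathrm{poly}(N)$, where*
$$
\log N=O\big(\Lambda^2\Gamma^2\log^3(nm\Lambda\Gamma/\varepsilon)\big),
$$
*such that every $(\Lambda,\Gamma)$-stable network with $n$ inputs and at most $m$ units satisfies*
$$
\Big\|\frac1N\sum_{k}z(x_k)-\mathbb Ez(g)\Big\|_\infty\le\varepsilon.
$$

It remains to check stability for concrete architectures. For $R\ge1$, call $\sigma$ *$R$-regular* if $\sup_t|\sigma^{(r)}(t)|\le r!R^{r-1}$ for all $r\ge1$. By Cauchy's estimates, a 1-Lipschitz activation is $R$-regular for some $R$ whenever $\sigma'$ extends to a bounded analytic function on a strip around the real axis. After normalization, this covers tanh, the logistic function, softplus, erf, sine, arctangent, GELU and SiLU.

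Adding up the perturbations from $D$ layers would give $\Gamma=D$. We can do better, because a smooth 1-Lipschitz activation is curved only where it is strictly contracting.

**Lemma 3.4 (Depth costs a square root).** *Let $\sigma$ be $R$-regular. Every nonconstant $f\in\mathcal N_\sigma(n,D,\Lambda)$ equals $\theta z_m$ for some $\theta\in(0,1]$ and some $(R\Lambda,\sqrt{3D})$-stable network with $m\le nD$ units.*

Combining the lemma with Theorem 3.2 gives our main result.

**Corollary 3.1 (Deterministic integration of multilayer networks).** *Let $\sigma$ be $R$-regular. There is an explicit rule with*
$$
N=\exp\Big(O\big(R^2\Lambda^2D\log^3(nDR\Lambda/\varepsilon)\big)\Big)
$$
*points that integrates every $f\in\mathcal N_\sigma(n,D,\Lambda)$ with error at most $\varepsilon$.*

The rule does not depend on the weights. For a fixed activation, it has quasi-polynomial size whenever $D$, $\Lambda$ and $\log(1/\varepsilon)$ are polylogarithmic in $n$. For bounded $\Lambda$ and inverse-polynomial error, its size is $\exp(o(n))$ at every depth $o(n/\log^3n)$.

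**Corollary 3.2 (Deterministic integration of residual networks).** *Let $\sigma$ be $R$-regular. Consider $f(x)=\langle a,h_D\rangle$, where*
$$
h_0=x,\qquad h_l=h_{l-1}+U_l\sigma(A_lh_{l-1}+b_l),
$$
*all matrices are $n\times n$, $\|a\|_2\le1$, $\|A_l\|_{\rm op}\le1$ and $\sum_l\|U_l\|_{\rm op}\le\tau$. One explicit rule with*
$$
\log N=O\big(R^2e^{4\tau}\log^3(nDRe^\tau/\varepsilon)\big)
$$
*integrates all such $f$ with error at most $\varepsilon$.*

In particular, Euler discretizations of such a neural differential equation over a bounded time interval can be integrated in quasi-polynomial time, even with polynomially many steps.

## 4 Illustrations

### 4.1 Why the center must move

The function $f(x)=\sin\big(n^{-1/2}\sum_i\cos x_i\big)$ belongs to $\mathcal N_{\sin}(n,3,1)$. At $x=0$, the argument of the outer sine is $\sqrt n$. At $x=\lambda g$, it has mean $\sqrt n\,e^{-\lambda^2/2}$ and variance at most $\lambda^2$. It therefore leaves every bounded neighborhood of its value at zero unless $\lambda=O(n^{-1/4})$, which corresponds to at least order $\sqrt n$ blocks.

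For this unit, the center constructed in Lemma 3.1 is $\sqrt n\sum_{k\le J/2}(-\lambda^2/2)^k/k!$. It tracks the shift, and $O(\log(n/\varepsilon))$ blocks suffice.

### 4.2 Robustness certificates and population losses

If $f$ takes values in $[0,1]$, then $x\mapsto\Phi^{-1}(\mathbb Ef(x+sg))$ is $1/s$-Lipschitz (Salman et al., 2019). Suppose that Corollary 3.1, applied to $w\mapsto f(x+sw)$, returns $\hat p>1/2+\varepsilon$. The smoothed prediction then exceeds $1/2$ on the open ball of radius $s\Phi^{-1}(\hat p-\varepsilon)$ around $x$. This certificate has no failure probability.

The proof of Lemma 3.4 also allows each unit its own $R$-regular activation. Let $f$ and $f^*$ obey common layerwise norm bounds with partial products at most $\Lambda$, and let $\ell$ be a regular loss such as $\log\cosh$. Then $\ell(f-f^*)$ is a network of width $2n$, depth $D+1$ and norm bound $2\Lambda$. One explicit set of inputs thus approximates the population loss of all such student–teacher pairs at once.

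### 4.3 A caution: very deep networks

Iterating a smooth activation can create a sharp transition. For this reason, the depth dependence of Corollary 3.2 should not be expected in general.

**Proposition 4.1 (Depth can imitate a kink).** *Fix $\Delta$. Then $\mathrm{Accept}_\Delta$ reduces in deterministic polynomial time to estimating $\mathbb Ef(g)$ within $1/10$ for $f\in\mathcal N_{\tanh}(n,D,1)$, where $n$ and $D$ are polynomial in the circuit size.*

The proof is in Appendix A. Replacing the factor $D$ in Corollary 3.1 by $D^{o(1)}$ would therefore prove $\mathsf{NEXP}\not\subseteq\mathsf{TC}^0$.

## 5 Discussion and conclusion

We have shown that Gaussian means of spectrally bounded networks of polylogarithmic depth can be computed deterministically in quasi-polynomial time when the activation is regular. With a kink, the same task contains the derandomization of $\mathsf{TC}^0$.

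The result has limits. The running time is not polynomial, and we do not know whether polynomial time is possible even at constant depth. The constants are large, and trained networks often have large spectral-norm products, so the rule is not a practical replacement for sampling. Finally, our assumptions concern coordinatewise activations. Attention and normalization layers would need a separate stability analysis.

## Appendix A: Proofs of Propositions 3.1 and 4.1

### A.1 Preparatory result

Call $\psi:\mathbb R\to\mathbb R$ an *$\eta$-step of height $\alpha\in(0,1]$* if
$$
|\psi(t)/\alpha|\le2\ \text{ for }|t|\le1,\qquad\big|\psi(t)/\alpha-1\{t>0\}\big|\le\eta\ \text{ for }\eta\le|t|\le1.
$$

**Lemma A.1 (Steps simulate threshold circuits).** *Suppose that, for all small $\eta$, one can construct in time $\mathrm{poly}(1/\eta)$ an $\eta$-step of height at least $\eta^{O(1)}$, computed by a multilayer network with spectral norms at most one. Then, for fixed $\Delta$, $\mathrm{Accept}_\Delta$ reduces in polynomial time to estimating within $1/10$ the Gaussian mean of a network with spectral norms at most one. Its number of hidden layers is the total for $\Delta+1$ steps.*

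*Proof.* We may assume that the circuit is layered, with $S$ inputs and at most $S$ gates per layer, and that $S$ is large. Each gate has the form $1\{\sum_ja_jh_j\ge\theta\}$, where $a_j\in\{-1,0,1\}$ and $\theta$ is an integer with $|\theta|\le S+1$.

At level $l$ we use $\eta_l$-steps, whose height we call $\alpha_l$. Take $\eta_0=S^{-3}$, and take rational $\eta_l\in[\alpha_{l-1}S^{-3}/2,\ \alpha_{l-1}S^{-3}]$ for $l\ge1$. At level $0$, apply a step to each $x_i/S$. For a gate at level $l\ge1$, apply a step to
$$
t=\frac1{4S}\Big(\sum_ja_j\psi_j-\alpha_{l-1}\big(\theta-\tfrac12\big)\Big),
$$
where the $\psi_j$ are the outputs of level $l-1$. The matrix of this affine map has spectral norm at most $1/4$. After merging consecutive affine maps, we obtain a network $f$ with all spectral norms at most one. Since $\Delta$ is fixed, $\alpha:=\alpha_\Delta\ge S^{-O(1)}$.

If $\|x\|_\infty\le S$, induction shows that every step receives an input in $[-1,1]$, so $|f(x)|\le2\alpha$. Suppose in addition that $\min_i|x_i|\ge S^{-2}$. We claim that each $\psi/\alpha_l$ is within $S^{-3}$ of the value of its gate on the bits $1\{x_i>0\}$. This holds at level $0$. If it holds at level $l-1$, then $t$ has the correct sign and
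$$
|t|\ge\frac{\alpha_{l-1}(1/2-S^{-2})}{4S}\ge\eta_l,
$$
so it holds at level $l$.

The event $\min_i|g_i|<S^{-2}$ has probability at most $1/S$. The event $\|g\|_\infty>S$ has probability at most $2Se^{-S^2/2}$. Since $|f(x)|\le2+\|x\|_2$, the latter event contributes $o(\alpha)$ to the mean, by Cauchy–Schwarz. Hence $\mathbb Ef(g)=\alpha(p+o(1))$, where $p$ is the acceptance probability.

Choose an integer $Q$ with $1\le Q\alpha\le3$. Place $Q^2$ copies of $f$ on disjoint inputs, and add their outputs with weights $1/Q$. The spectral norms remain at most one, and the mean becomes $Q\alpha(p+o(1))$. An estimate within $1/10$ thus determines $p$ within $1/5$.

In both applications below, the weights are rational. Rounding the biases to polynomially many bits changes the output by $o(1)$, because every layer is 1-Lipschitz. ∎

### A.2 Proof of Proposition 3.1: Kinks make integration hard

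Let $\omega_i=(-1)^{k-i}\binom ki$ for $0\le i\le k$. The integral formula for finite differences gives
$$
H(v):=\frac1{k!}\sum_i\omega_i(v+i)_+^k=\Pr(v+V_1+\dots+V_k>0),
$$
where the $V_i$ are independent and uniform on $[0,1]$. Thus $0\le H\le1$, with $H(v)=0$ for $v\le-k$ and $H(v)=1$ for $v\ge0$.

Set $\delta=\eta^{k+3}$ and $v=kt/\eta$, and let $P_k$ be the coefficient of $t^k$ in $P$. For $|t|\le1$, the expansion at the kink gives
$$
\sum_i\omega_i\,\sigma\big(t_0+\delta(v+i)\big)=k!\,\delta^k\big(P_k+cH(v)+O(\eta^2)\big),
$$
because $(\delta/\eta)^{k+1}=\delta^k\eta^2$. Subtract $k!\delta^kP_k$ and multiply by $2^{-k}\operatorname{sign}(c)$. For small $\eta$, the result is an $\eta$-step of height $2^{-k}k!|c|\delta^k$. It has one hidden layer, and both weight vectors have norm at most one. Lemma A.1 completes the proof. ∎

### A.3 Proof of Proposition 4.1: Depth can imitate a kink

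Let $\varphi_T$ be the $T$-fold iterate of $\tanh$, and let $\alpha=\lim_{t\to\infty}\varphi_T(t)$. Define $\Theta(v)=\coth^2(v^{-1/2})$ and $\Theta(0)=1$. Then $\varphi_T(t)^{-2}=\Theta^{\circ T}(t^{-2})$ for $t>0$.

With $t=v^{-1/2}$, we have $\Theta'(v)=t^3\cosh t/\sinh^3t$. This lies in $(0,1]$ by Lazarević's inequality $\cosh t\le(\sinh t/t)^3$. Hence $\Theta$ is increasing and 1-Lipschitz, and $\Theta(v)-v$ decreases from $1$ to its limit $2/3$. It follows that
$$
2T/3\le\alpha^{-2}\le T,\qquad\varphi_T(t)^{-2}\le\alpha^{-2}+t^{-2}.
$$
Take $T=\lceil\eta^{-3}\rceil$. For $t\ge\eta$,
$$
1\ge\varphi_T(t)/\alpha\ge(1+\alpha^2/\eta^2)^{-1/2}\ge1-\eta.
$$
Since $\varphi_T$ is odd and increasing, $(\varphi_T+\alpha)/2$ is an $\eta$-step of height $\alpha\ge T^{-1/2}$. Lemma A.1 applies. ∎

## Appendix B: The centered expansion

### B.1 Proof of Lemma 3.1: The residual controls the error

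By the definition of $G_y$, the polynomials in (3) satisfy
$$
\zeta_1=\lambda Bw+M(c_1\odot\zeta_1),\qquad\zeta_j=M\big(c_1\odot\zeta_j+q_j-\mathbb Eq_j(g)\big)\quad(j\ge2).\tag{6}
$$
Since $M$ is strictly lower triangular, induction on $i$ shows that every $\zeta_{j,i}$ depends on $y$ only through $y_1,\dots,y_{i-1}$. Every $q_{j,i}$ then depends only on $y_1,\dots,y_i$. Consequently, the equation
$$
y=b+Bx+M\Big(\sigma(y)+\sum_{j=2}^J\mathbb Eq_j(g)\Big)\tag{7}
$$
expresses each $y_i$ in terms of earlier coordinates. Let $y$ be its unique solution.

Put $p=y+\zeta(w)$. Adding (7) to the equations (6) cancels the expectations. By (4),
$$
p=b+B(x+\lambda w)+M\big(\sigma(p)-\rho(w)\big).
$$
Subtract this from (1) for $z=z(x+\lambda w)$. The mean value theorem, applied to each coordinate, gives a point $\xi\in\mathbb R^m$ with
$$
z-p=M\big(c_1(\xi)\odot(z-p)+\rho(w)\big).
$$
Thus $z-p=G_\xi M\rho(w)$. By Assumption 2, $\|z-p\|_\infty\le\Gamma^2\|\rho(w)\|_*\le\Gamma^2\|\rho(w)\|_1$. ∎

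### B.2 Proof of Lemma 3.2: Growth domination

Fix $i$ and $w$, and drop them from the notation. Let $t=\max_{j\le J}|\zeta_j|^{1/j}$. It suffices to prove $|\rho|\le(4t)^{J+1}$. By (3) and (4),
$$
\rho=\sigma(y+\zeta)-\sigma(y)-\sum_{r=1}^Jc_r\sum_{j_1+\dots+j_r\le J}\zeta_{j_1}\cdots\zeta_{j_r}.\tag{8}
$$
A term whose indices sum to $j$ has absolute value at most $t^j$. Over all $r$, there are $2^{j-1}$ tuples of positive integers with sum $j$.

Suppose that $t\le1/4$. Then $|\zeta|\le2t$, and Taylor's theorem gives
$$
\Big|\sigma(y+\zeta)-\sigma(y)-\sum_{r=1}^Jc_r\zeta^r\Big|\le(2t)^{J+1}.
$$
The terms of $\sum_{r\le J}c_r\zeta^r$ that are absent from (8) have index sum greater than $J$. They contribute at most $\sum_{j>J}2^{j-1}t^j\le(2t)^{J+1}$. Hence $|\rho|\le2(2t)^{J+1}\le(4t)^{J+1}$.

Suppose instead that $t>1/4$. Since $\sigma$ is 1-Lipschitz, (8) gives
$$
|\rho|\le\sum_{j=1}^J(1+2^{j-1})t^j\le\sum_{j=1}^J2^{-j}(4t)^j\le(4t)^{J+1}.\qquad∎
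$$

### B.3 Proof of Lemma 3.3: Geometric decay of the expansion

We use the following inequality of Pisier (1986, Theorem 2.2). If $F:\mathbb R^n\to\mathbb R^m$ is a polynomial map with $\mathbb EF(g)=0$, $\Psi\ge0$ is convex, and $g'$ is an independent copy of $g$, then
$$
\mathbb E\Psi(F(g))\le\mathbb E\Psi\big(\tfrac\pi2\nabla F(g)g'\big).
$$

For an $m\times n$ matrix $A$, write $\|A\|_{2\to*}=\sup_{\|v\|_2\le1}\|Av\|_*$. This bounds the Euclidean norm of each row of $A$. Since $(2J-1)!!\le J^J$ and $m\le2^J$,
$$
\mathbb E\|Ag'\|_\infty^{2J}\le mJ^J\|A\|_{2\to*}^{2J}\le(2J)^J\|A\|_{2\to*}^{2J}.
$$
Take $\Psi=\|\cdot\|_\infty^p$ with $1\le p\le2J$, condition on $g$, and use Jensen's inequality. As $\pi\sqrt2/2<3$, we obtain
$$
\big[\|F(g)\|_\infty\big]_p\le3\sqrt J\,\big[\|\nabla F(g)\|_{2\to*}\big]_p.\tag{9}
$$

Define $a_j=3\sqrt J\,\Gamma\,\big[\|\nabla\zeta_j(g)\|_{2\to*}\big]_{2J/j}$. Each $\zeta_j$ is centered, so (9) gives
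$$
\big[\|\zeta_j(g)\|_\infty\big]_{2J/j}\le a_j/\Gamma.\tag{10}
$$
By Assumption 2, $a_1\le3\sqrt J\,\Gamma\Lambda\lambda\le1/128$.

For $j\ge2$, differentiate (3). The subtracted mean disappears, and symmetry in the indices gives
$$
(\nabla\zeta_j)v=\sum_{r=2}^jr\sum_{j_1+\dots+j_r=j}G_yM\Big(c_r\odot\big((\nabla\zeta_{j_1})v\big)\odot\zeta_{j_2}\odot\dots\odot\zeta_{j_r}\Big).
$$
By (2) and the product property of $\|\cdot\|_*$,
$$
\|\nabla\zeta_j\|_{2\to*}\le\sum_{r=2}^jr\,\Gamma^{r-1}\sum_{j_1+\dots+j_r=j}\|\nabla\zeta_{j_1}\|_{2\to*}\prod_{s=2}^r\|\zeta_{j_s}\|_\infty.
$$
Apply Minkowski's inequality, then Hölder's inequality with exponents $2J/j_s$, and then (10). The powers of $\Gamma$ cancel, leaving
$$
a_j\le\sum_{r=2}^jr\sum_{j_1+\dots+j_r=j}a_{j_1}\cdots a_{j_r}.
$$

Set $T_k=\sum_{j\le k}8^ja_j$ and $T_0=0$. All indices on the right above are smaller than $j$, so
$$
T_k\le\frac1{16}+\sum_{r\ge2}rT_{k-1}^r\qquad(1\le k\le J).
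$$
Since $\sum_{r\ge2}r8^{-r}=15/392<1/16$, induction gives $T_J\le1/8$. In particular $a_j\le8^{-j}$, and (10) proves the lemma. ∎

## Appendix C: Explicit rules

### C.1 Proof of Theorem 3.2: Explicit rule for stable networks

Let $J$ be the least positive integer such that $LmJ\Gamma^22^{-J}\le\varepsilon/2$, where $L=\lceil384^2\Lambda^2\Gamma^2J\rceil$. Then $2^J\ge m$ and $J=O(\log(m\Lambda\Gamma/\varepsilon))$. Let $K$ be the least power of two with $K\ge(10\Lambda n\sqrt L/\varepsilon)^2$.

Partition $\mathbb R$ into $K$ intervals of equal Gaussian measure, indexed by the field $\mathbb F_K$. Represent each interval by its Gaussian median, rounded to within $K^{-1/2}$. Draw a uniform polynomial of degree less than $2J$ over $\mathbb F_K$, and evaluate it at $n$ distinct points. This selects $n$ intervals, uniformly and $2J$-wise independently. Let $\widehat W$ be the vector of their representatives.

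The rule consists of the values of
$$
\widehat X=L^{-1/2}(\widehat W_1+\dots+\widehat W_L)
$$
over all choices of $L$ polynomials. Thus $\log N=2JL\log K$, which has the stated order, and the points can be listed in time $\mathrm{poly}(N)$.

For the analysis, replace each representative by an independent Gaussian conditioned to lie in the selected interval. The resulting vector $W$ has $2J$-wise independent standard Gaussian coordinates, so it is a $2J$-design. This couples $\widehat X$ to a $(J,L)$-pseudorandom Gaussian $X$.

We next bound $\mathbb E|W_i-\widehat W_i|$. By Chebyshev's inequality, the bounded intervals have total length at most $2\sqrt K$, so they contribute at most $2K^{-1/2}$. A median minimizes mean absolute deviation, so each of the two unbounded intervals $I$ contributes at most $\mathbb E[|g_1|1\{g_1\in I\}]\le K^{-1/2}$. With rounding, the total is at most $5K^{-1/2}$. Hence
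$$
\mathbb E\|X-\widehat X\|_2\le5n\sqrt{L/K}\le\frac{\varepsilon}{2\Lambda}.
$$

As in Appendix B.1, $z(x)-z(x')=G_\xi B(x-x')$ for some $\xi$, so every unit is $\Lambda$-Lipschitz. Replacing $\widehat X$ by $X$ therefore changes each mean by at most $\varepsilon/2$. Theorem 3.1 bounds the remaining error by $\varepsilon/2$. ∎

### C.2 Proof of Lemma 3.4: Depth costs a square root

Since $f$ is nonconstant, no $A_l$ vanishes. Put $s_l=R\Lambda/\prod_{k\le l}\|A_k\|_{\rm op}\ge R$. Replace layer $z_l$ by $s_lz_l$ and its activation by $t\mapsto s_l\sigma(t/s_l)$. The new activations satisfy Assumption 1. The new weight matrices satisfy $\|\widetilde A_1\|_{\rm op}=R\Lambda$ and $\|\widetilde A_l\|_{\rm op}=1$ for $l\ge2$. The function $f$ is the new output multiplied by $1/s_D\le1$.

Split $u\in\mathbb R^m$ into layers $u_l$, and set $\|u\|_*=\max_l\|u_l\|_2$. This norm has the properties required in Assumption 2. The vector $v=G_y(Bw+Mu)$ solves
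$$
v_1=\widetilde A_1w,\qquad v_{l+1}=\widetilde A_{l+1}(c_1\odot v+u)_l.\tag{11}
$$
Therefore $\|v\|_*\le R\Lambda\|w\|_2+D\|u\|_*$, which gives the first two stability bounds.

For the third, let $\tilde\sigma$ be one of the new activations. The functions $h=1\pm\tilde\sigma'$ are nonnegative and satisfy $|h''|\le6$. Thus $0\le h(t)+h'(t)s+3s^2$ for every $s$, so $h'(t)^2\le12h(t)$. In each coordinate, it follows that
$$
c_2^2\le3(1-|c_1|)\le3(1-c_1^2).
$$
By Cauchy–Schwarz, for all real $\beta$ and $\gamma$,
$$
(c_1\beta+c_2\gamma)^2\le\big(c_1^2+c_2^2/3\big)\big(\beta^2+3\gamma^2\big)\le\beta^2+3\gamma^2.
$$
Apply (11) with $w=0$ and with $c_2\odot u$ in place of $u$. We get $\|v_{l+1}\|_2^2\le\|v_l\|_2^2+3\|u_l\|_2^2$, and hence $\|v\|_*\le\sqrt{3D}\,\|u\|_*$. ∎

### C.3 Proof of Corollary 3.2: Deterministic integration of residual networks

Set $A_{D+1}=a^\top$ and $b_{D+1}=0$. Take as units $z_l=R(A_lh_{l-1}+b_l)$ for $l\le D+1$, with activation $\tilde\sigma(t)=R\sigma(t/R)$. This activation satisfies Assumption 1. Moreover, $f=z_{D+1}/R$ and
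$$
z_l=Rb_l+RA_lx+\sum_{k<l}A_lU_k\tilde\sigma(z_k),
$$
which has the form (1).

Use the norm $\|u\|_*=\max_l\|u_l\|_2$ again. The vector $v=G_y(Bw+Mu)$ satisfies $v_l=A_ld_{l-1}$, where
$$
d_0=Rw,\qquad d_l=d_{l-1}+U_l(c_1\odot v+u)_l.
$$
Consequently,
$$
\|d_l\|_2+\|u\|_*\le(1+\|U_l\|_{\rm op})\big(\|d_{l-1}\|_2+\|u\|_*\big),
$$
so $\|v\|_*\le e^\tau(R\|w\|_2+\|u\|_*)$. Since $\|c_2\|_\infty\le1$, the network is $(Re^\tau,e^\tau)$-stable. It has $nD+1$ units, and Theorem 3.2 applies. ∎
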